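# When Wasted Calls Pay: The Price of Evaluating Only Potential Maximizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz optimizers such as LIPO and ECP avoid points that cannot be maximizers. Once their slope is at least the Lipschitz constant $k$, they are at least as fast as pure random search. We determine how far this comparison extends when random search is replaced by the same acceptance rule with a finite slope $\rho k$. The slope $k$ is always at least as fast if and only if $\rho\ge3$. For smaller $\rho$, every algorithm restricted to potential maximizers can be slower. Over compact domains in $\mathbb R^d$, the optimal worst-case slowdown tends to $\lceil 2/((\rho-1)^2-2)\rceil$ for $\rho>1+\sqrt2$, is $(1+o(1))d$ at $\rho=1+\sqrt2$, and is exponential in $d$ below. For LIPO and ECP, an exponential slowdown also occurs on convex bodies. In another convex example, LIPO needs $\exp(\Omega(d^{1/7}))$ calls with the exact Lipschitz constant and $O(d)$ calls with twice that constant.

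## 1 Introduction

When evaluations are expensive, it is natural to spend them only on points that might still be optimal. For a Lipschitz objective, each poor evaluation rules out a ball, and the remaining points are the *potential maximizers*. LIPO (Malherbe and Vayatis, 2017) samples uniformly among them. Every Call is Precious (ECP) (Fourati et al., 2025a) does not know the Lipschitz constant $k$ and uses a growing slope $\varepsilon_t$ in its place. It calls only potential maximizers until $\varepsilon_t$ overshoots $k$.

Two results of Fourati et al. (2025a) suggest that overshooting can only hurt. The acceptance region expands with the slope (their Lemma 1). Also, once the slope reaches $k$, ECP stochastically dominates Pure Random Search (PRS), which corresponds to an infinite slope (their Proposition 6). The natural strengthening is that a valid slope dominates every larger one. We show exactly when this holds and how badly it can fail.

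Our contributions are the following.

(1) We extend the comparison with PRS to finite slopes. A slope $\alpha\ge k$ dominates every slope $\beta\ge2\alpha+k$. For smaller $\beta$, its slowdown is at most the size of a spherical code (Theorem 1).

(2) We prove a lower bound for all algorithms that call only potential maximizers, even if they are randomized and know $k$ (Theorem 2). It matches (1) and gives the thresholds $3$ and $1+\sqrt2$ (Theorem 3). The domains in this bound are finite unions of balls.

(3) On convex bodies, the setting of ECP, we show that LIPO with slope $k$ can be exponentially slower than LIPO with slope $\rho k$, for every $1<\rho\le2.09$. The same holds for ECP's initial slope when its growth factor is close to one (Theorem 4).

## 2 Related Works

Evaluating only potential maximizers goes back to Piyavskii (1972) and Shubert (1972). Malherbe and Vayatis (2017) proved that LIPO dominates PRS, and Fourati et al. (2025a) adapted this to ECP. Serré et al. (2024) bound the rejection probability of LIPO in high dimension. ECPv2 (Fourati et al., 2025b) enlarges the acceptance region while keeping the regret guarantee. To our knowledge, no earlier work determines when one finite slope dominates another.

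A separate line of work compares algorithms with the smallest certificate of optimality (Hansen et al., 1991; Bachoc et al., 2021; Zhao, 2026). Its multivariate bounds match up to factors exponential in $d$, so they cannot detect the effect studied here. Bachoc et al. observed that a single call at the bottom of $f(x)=k\|x\|$ does the work of many others. Our constructions use this geometry.

Theorem 1 adapts the charging argument for greedy online domination, whose competitive ratio is a kissing number (Eidenbenz, 2002; De et al., 2021), to balls with unequal and growing radii. The lower bounds in those works use an adversarial arrival order. In ours, the algorithm chooses the order or the order is random.

Related phenomena are known elsewhere. More memory can slow down paging (Bélády et al., 1969), and comparison with a handicapped competitor is standard since Sleator and Tarjan (1985). In linear bandits, clearly suboptimal actions can be worth playing (Lattimore and Szepesvári, 2017).

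## 3 Problem Statement

A *domain* is a compact set $\mathcal X\subset\mathbb R^d$ of positive volume. Norms are Euclidean, $k>0$, and $\mathrm{Lip}(k)$ is the set of $k$-Lipschitz functions on $\mathcal X$. An algorithm $A$ calls $f$ at points $x_1,x_2,\dots$, chosen adaptively and possibly at random. Let $N_A(f,y)$ be the number of calls up to and including the first with value at least $y$, or $\infty$ if there is none.

After $t$ calls, the acceptance region with slope $\varepsilon$ is
$$\mathcal A_{\varepsilon,t}=\Big\{x\in\mathcal X:\ \min_{i\le t}\big(f(x_i)+\varepsilon\|x-x_i\|\big)\ge\max_{j\le t}f(x_j)\Big\},$$
with $\mathcal A_{\varepsilon,0}=\mathcal X$. If $M$ is the best value so far, the call $x_i$ thus *excludes* the open ball of radius $(M-f(x_i))/\varepsilon$ around it. The set of potential maximizers is $\mathcal A_{k,t}$ (Malherbe and Vayatis, 2017).

**Definition 1 (Precious Algorithm).** An algorithm is *precious* if, on every $f\in\mathrm{Lip}(k)$, all its calls satisfy $x_{t+1}\in\mathcal A_{k,t}$. It may know $k$ and $\mathcal X$.

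Examples are the Piyavskii–Shubert method, LIPO with slope $k$, and ECP for as long as $\varepsilon_t\le k$.

**Definition 2 (Sampler).** A *sampler* reads independent uniform proposals $X_1,X_2,\dots$ from $\mathcal X$. It tests each with some slope and calls it if it lies in the corresponding acceptance region. We write $S_\varepsilon$ for the sampler with constant slope $\varepsilon$.

Thus $S_\varepsilon$ is LIPO tuned with $\varepsilon$, and PRS is $S_\infty$, which calls every proposal. ECP is a sampler whose slope starts at $\varepsilon_1$ and is multiplied by a factor $\tau>1$ at most twice per proposal.

**Definition 3 (Price of Preciousness).** For $\rho>1$, let $\Pi_d(\rho)$ be the infimum of all $c$ such that every domain in $\mathbb R^d$ admits a precious algorithm $A$ with
$$\mathbb P\big(N_A(f,y)\le cn\big)\ge\mathbb P\big(N_{S_{\rho k}}(f,y)\le n\big)\qquad\text{for all } f\in\mathrm{Lip}(k),\ y\in\mathbb R,\ n\ge1 .$$

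By scaling, the price does not depend on $k$. In this notation, dominance over PRS says that $\Pi_d(\infty)=1$.

Let $\nu(d,\gamma)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise distances strictly greater than $\gamma$. We recall two classical facts.

**Proposition 1 (Spherical Codes and Caps).**

(a) (Rankin, 1955) We have $\nu(d,\sqrt2)=d+1$, and $\nu(d,\gamma)=\min\{d+1,\lceil2/(\gamma^2-2)\rceil\}$ for $\gamma>\sqrt2$.

(b) (Ball, 1997, Lemma 2.2) For $0<\gamma<\sqrt2$, the unit vectors within distance $\gamma$ of a given one form a fraction at most $\exp(-d(1-\gamma^2/2)^2/2)$ of the unit sphere of $\mathbb R^d$.

The caps around a maximal code cover the sphere, and $\nu(d,\gamma)\le(1+2/\gamma)^d$ by comparing volumes. Hence $\nu(d,\gamma)=e^{\Theta(d)}$ for fixed $\gamma<\sqrt2$.

## 4 Theoretical Analysis

We first bound the price from above, then from below, and finally turn to convex bodies. All proofs are in Appendix A.

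### 4.1 Comparison of Two Slopes

For a fixed history, a smaller slope rejects more. This does not compare two runs, because their histories differ: a rejected proposal excludes nothing afterwards. The next theorem bounds the resulting loss.

**Theorem 1 (Pathwise Comparison).** Let $f\in\mathrm{Lip}(k)$ and $k\le\alpha<\beta$. Run two samplers on the same proposals, from the same (possibly empty) history. Suppose the first uses slopes in $[k,\alpha]$ and the second uses slopes at least $\beta$. After any number of proposals, they have the same best value, and the first has made at most
$$\nu\Big(d+1,\frac{\beta-k}{\alpha}\Big)$$
times as many new calls as the second. This factor is $1$ if $\beta\ge2\alpha+k$, and it is bounded independently of $d$ if $\beta>\sqrt2\,\alpha+k$.

Since the slopes may vary and the history is arbitrary, the theorem applies to ECP once its slope has reached $k$.

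### 4.2 Lower Bound for Precious Algorithms

One might hope to avoid this loss by choosing potential maximizers more carefully. The next theorem rules this out.

**Theorem 2 (Lower Bound).** Let $1<\rho<3$, $2\le s\le d$, $m=\nu(d-s+1,\rho-1)$ and $\eta\in(0,1)$. There are a domain in $\mathbb R^d$, a level $y$, a random $f\in\mathrm{Lip}(k)$ with $\max f=y$, and an integer $G$ such that
$$\mathbb P\big(N_{S_{\rho k}}(f,y)\le(1+\eta)sG\big)\ge1-\eta,$$
while every precious algorithm $A$ satisfies, for all $n$,
$$\mathbb P\big(N_A(f,y)\le n\big)\le\frac{n+(m-1)G}{smG}+\eta .$$
Consequently, $\Pi_d(\rho)\ge m-(m-1)/s$.

The domain has $G$ groups of $s$ *hubs*, each surrounded by $m$ *tips*. One call at a hub can rule out all its tips. With slope $k$, that call also rules out the other hubs of the group, but not their tips. A precious algorithm must then examine those tips one at a time.

Theorems 1 and 2 together give the price.

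**Theorem 3 (Price of Preciousness).** For all $d\ge2$ and $\rho>1$,
$$\frac{1+\nu(d-1,\rho-1)}2\le\Pi_d(\rho)\le\nu(d+1,\rho-1).$$
In particular, $\Pi_d(\rho)=1$ for $\rho\ge3$, and $\Pi_d(\rho)\ge3/2$ for $\rho<3$. For fixed $\rho$ and $d\to\infty$,
$$\Pi_d(\rho)=\begin{cases}\Big\lceil\dfrac{2}{(\rho-1)^2-2}\Big\rceil-o(1), & \rho>1+\sqrt2,\\[2mm] (1+o(1))\,d, & \rho=1+\sqrt2,\\[1mm] e^{\Theta(d)}, & 1<\rho<1+\sqrt2 .\end{cases}$$

The upper bounds are achieved by $S_k$. In the last case, the price has the same exponential rate as optimal spherical codes. For $\rho=2$, both bounds are strict kissing numbers, up to the factor $2$ on the left.

### 4.3 Exponential Slowdown on Convex Bodies

On a convex domain, the looser sampler must also pay for all the space between hubs, tips and the maximizer. It can still win by an exponential factor.

**Theorem 4 (Convex Bodies).** Let $k\le\alpha<\beta<\frac{\sqrt3}2(k+\sqrt2\,\alpha)$ and $Q>1$. There are constants $c,c',C>0$ with the following property. For every large $d$ and each of the two statements below, there are a convex body in $\mathbb R^d$, a function $f$ with Lipschitz constant exactly $k$, and a level $y<\max f$ for which the statement holds with probability at least $0.98$.

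(a) $N_{S_\beta}(f,y)\le Cd$ and $N_{S_\alpha}(f,y)\ge\exp(c\,d^{1/7})$.

(b) $N_{S_\beta}(f,y)\le e^{c'd}$ and $N_{S_\alpha}(f,y)\ge e^{Qc'd}$.

The same holds for ECP with $\varepsilon_1=\beta$ and $\varepsilon_1=\alpha$, for any rejection threshold and all $\tau$ close enough to $1$, depending on the instance.

For $\alpha=k$, the range contains all $\beta\in(k,2.09k]$. The theorem also allows $\alpha>k$, so the effect does not require exact knowledge of $k$. By Theorem 1, the slowdown is never more than exponential, so the ratio in (b) is optimal up to the constant in the exponent.

## 5 Discussion

Fourati et al. (2025a) report better results for smaller $\varepsilon_1$ and relate this to the more selective acceptance region. Theorem 4 shows that no general monotonicity theorem underlies this observation, and Theorem 1 gives a range in which one holds. Our examples are worst cases and do not contradict their experiments.

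The exact thresholds are proved for general compact domains. On convex bodies, our lower bound concerns samplers only. It places the ratio at which the slowdown of $S_k$ stops being exponential between $2.09$ and $1+\sqrt2\approx2.41$. We leave open the exact convex threshold, a convex version of Theorem 2, and the case of the cube.

## 6 Conclusion

The dominance of the exact acceptance region over PRS extends to slopes at least $3k$, and no further. Against slopes below $(1+\sqrt2)k$, every algorithm that calls only potential maximizers can lose a factor exponential in the dimension.

## References

- Artstein-Avidan, S., Klartag, B., and Milman, V. (2004). The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika*, 51.
- Bachoc, F., Cesari, T., and Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*.
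- Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Bélády, L., Nelson, R., and Shedler, G. (1969). An anomaly in space-time characteristics of certain programs running in a paging machine. *Comm. ACM*, 12.
- De, M., Khurana, S., and Singh, S. (2021). Online dominating set and independent set. arXiv:2111.07812.
- Eidenbenz, S. (2002). Online dominating set and variations on restricted graph classes. Technical report, ETH Zürich.
- Fourati, F., Kharrat, S., Aggarwal, V., and Alouini, M.-S. (2025a). Every call is precious: Global optimization of black-box functions with unknown Lipschitz constants. *AISTATS*. arXiv:2502.04290.
- Fourati, F., Alouini, M.-S., and Aggarwal, V. (2025b). ECPv2: Fast, efficient, and scalable global optimization of Lipschitz functions. arXiv:2511.16575.
- Hansen, P., Jaumard, B., and Lu, S.-H. (1991). On the number of iterations of Piyavskii's global optimization algorithm. *Math. Oper. Res.*, 16.
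- Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Malherbe, C. and Vayatis, N. (2017). Global optimization of Lipschitz functions. *ICML*.
- Piyavskii, S. (1972). An algorithm for finding the absolute extremum of a function. *USSR Comput. Math. Math. Phys.*, 12.
- Rankin, R. (1955). The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 2.
- Serré, G., Beja-Battais, P., Chirrane, S., Kalogeratos, A., and Vayatis, N. (2024). LIPO+: Frugal global optimization for Lipschitz functions. arXiv:2406.19723.
- Shubert, B. (1972). A sequential method seeking the global maximum of a function. *SIAM J. Numer. Anal.*, 9.
- Sleator, D. and Tarjan, R. (1985). Amortized efficiency of list update and paging rules. *Comm. ACM*, 28.
- Zhao, R. (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

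## A Proofs

### A.1 Proof of Theorem 1

A proposal $X$ that improves the best value is accepted with any slope at least $k$, because $f(x_i)+k\|X-x_i\|\ge f(X)$. So both samplers have the same best value $M_t$ after $t$ proposals.

Suppose that only the first sampler calls $X_t$. Then the second has an earlier call $x$ with
$$f(x)+\beta\|X_t-x\|<M_{t-1}.$$
Charge $X_t$ to $x$. The first sampler did not call $x$, since otherwise it would have rejected $X_t$ too. So $x$ is a new call made only by the second sampler. It suffices to show that it receives at most $\nu(d+1,\gamma)$ charges, where $\gamma=(\beta-k)/\alpha$.

Let the charges occur at times $t_1<\dots<t_m$, and put
$$r_i=\frac{M_{t_i-1}-f(x)}\beta,\qquad z_i=\frac{X_{t_i}-x}{r_i}.$$
Then $0<r_1\le\dots\le r_m$ and $\|z_i\|<1$. For $i<j$, the first sampler accepted $X_{t_j}$ after calling $X_{t_i}$, so
$$\alpha\|X_{t_j}-X_{t_i}\|\ge M_{t_j-1}-f(X_{t_i})\ge\beta r_j-kr_i\|z_i\| .$$
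After division by $r_j$, this says that the convex function $\phi(\theta)=\alpha\|z_j-\theta z_i\|+k\theta\|z_i\|$ satisfies $\phi(r_i/r_j)\ge\beta$. Since $\phi(0)<\beta$ and $r_i/r_j\le1$, convexity gives $\phi(1)\ge\beta$. Hence $\|z_j-z_i\|>\gamma$.

The unit vectors $(z_i,\sqrt{1-\|z_i\|^2})\in\mathbb R^{d+1}$ therefore have pairwise distances greater than $\gamma$, and $m\le\nu(d+1,\gamma)$. The last claim follows from Proposition 1(a). $\square$

### A.2 Proof of Theorem 2

Take $k=1$ and $\gamma=\rho-1\in(0,2)$.

**The instance.** Let $a_1,\dots,a_s\in\mathbb R^{s-1}$ have pairwise distances $\rho$. Let $v_1,\dots,v_m\in\mathbb R^{d-s+1}$ be unit vectors with pairwise distances greater than $\gamma$. A *group* consists of the hubs $(a_j,0)$ and their tips $(a_j,v_i)$. Take $G$ translates of it at mutual distance at least $6$.

We use a small $\xi>0$, a fraction $\varphi$ with $\varphi G$ an integer, and a weight $\Lambda>1$. Choose $\varphi G$ groups uniformly at random and call them *flat*. The others are *ordinary*. Define
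$$f_0=\begin{cases}0&\text{on flat groups},\\ -\rho-\xi&\text{on ordinary hubs},\\ -\gamma-2\xi&\text{on ordinary tips}.\end{cases}$$
Independently, choose a uniform tip $x^\star$. Obtain $f$ from $f_0$ by raising the value at $x^\star$ to $y=\xi$ and, if its group is ordinary, raising the value at its hub to $-1+2\xi$.

The pairs with different values in an ordinary group are as follows.

| Pair | Difference of values | Distance |
|---|---|---|
| unchanged hub, unchanged tip | $1-\xi$ | $\ge1$ |
| $x^\star$, its hub | $1-\xi$ | $1$ |
| $x^\star$, another tip | $\gamma+3\xi$ | $>\gamma$ |
| $x^\star$, another hub | $\rho+2\xi$ | $\sqrt{\rho^2+1}$ |
| raised hub, unchanged tip | $\lvert\gamma-1+4\xi\rvert$ | $\ge1$ |
| raised hub, another hub | $\rho-1+3\xi$ | $\rho$ |

For small $\xi$, each difference is strictly less than the distance. The same holds within flat groups and between groups. We also require $1+\xi/\rho<\rho$ and $\gamma+2\xi<\rho$.

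Replace each point by a closed ball on which the functions are constant. All tip balls have the same volume, and hub balls have $\Lambda$ times that volume. Take the balls so small that the finitely many strict distance inequalities in this proof remain true. Their union is the domain, and $f_0,f\in\mathrm{Lip}(1)$. We keep the names hub and tip for the balls.

**The sampler $S_\rho$.** We count its calls until $x^\star$ is first proposed, at which time it is called. Before then, the best value is at most $0$. So a tip excludes a radius less than $1$, and a hub excludes a radius less than $\rho$. A proposal at a hub can therefore be rejected only if that hub has already been called.

After the first proposal in a flat group, the best value is $0$. From then on, each ball of an ordinary group is called at most once, because a call excludes its own ball. Moreover, an unchanged ordinary hub that has been called excludes the radius $1+\xi/\rho$, and hence all its tips. A tip of such a hub can then be called only if it is first proposed before its hub, which has probability $1/(\Lambda+1)$.

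It follows that $N_{S_\rho}(f,y)\le sG+Z$, where $Z\ge0$ and
$$\mathbb EZ\le\frac1\varphi+\varphi Gs(\Lambda+m)+\frac{smG}\Lambda+m .$$
The four terms count the proposals up to the first flat one, the flat proposals before $x^\star$, the tips proposed before their hubs, and the tips of the hub of $x^\star$. Choose $\Lambda$ large, then $\varphi$ small, then $G$ large, so that $\mathbb EZ\le\eta^2sG$ and $\varphi+1/(\varphi G)\le\eta$. Markov's inequality gives the first claim.

**Precious algorithms.** Run $A$ on $f_0$ for $n$ calls. Say that a tip is *inspected* if it or its hub is called. With the same random seed, the runs on $f$ and $f_0$ make the same calls up to and including the first that inspects $x^\star$. Since $x^\star$ is independent of the run on $f_0$, the success probability on $f$ is at most the expected fraction of inspected tips.

Let $B$ be the number of groups visited up to and including the first flat one, or all visited groups if none is flat. Until a flat group is found, each new group is flat with conditional probability at least $\varphi$. So $\mathbb EB\le1/\varphi$.

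Consider an ordinary group first visited after a flat one. The best value is now $0$. With slope $1$, a call at a hub excludes the radius $\rho+\xi$, and hence every hub of the group. Since $A$ is precious, it makes at most one hub call in this group. The total number of inspected tips is thus at most
$$n+(m-1)G+sm(B+\varphi G).$$
Taking expectations and dividing by $smG$ gives the second claim.

Finally, let $c$ be admissible in Definition 3. Averaging its inequality over $f$, with $n=\lfloor(1+\eta)sG\rfloor$, gives $c(1+\eta)s+m-1\ge(1-2\eta)sm$. Let $\eta\to0$. $\square$

### A.3 Proof of Theorem 3

The sampler $S_k$ is precious. On common proposals, $S_k$ and $S_{\rho k}$ reach any level at the same proposal, so Theorem 1 gives the upper bound. For $\rho<3$, the lower bound is Theorem 2 with $s=2$, and $\nu(d-1,\rho-1)\ge2$. For $\rho\ge3$, it reads $\Pi_d(\rho)\ge1$, which follows by taking $f$ constant and $n=1$.

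If $1+\sqrt2<\rho<3$, put $m=\lceil2/((\rho-1)^2-2)\rceil$ and $s=d-m+2$. For large $d$, Proposition 1(a) gives $m-(m-1)/s\le\Pi_d(\rho)\le m$.

If $\rho=1+\sqrt2$, take $s=\lceil\sqrt d\,\rceil$. Then $(1-1/s)(d-s+2)\le\Pi_d(\rho)\le d+2$.

If $\rho<1+\sqrt2$, both bounds in the theorem are $e^{\Theta(d)}$. $\square$

### A.4 Proof of Theorem 4

We first work on a long cone, with proposals from a nonuniform law that reveals the axis before the rest. Both samplers walk along the axis in almost deterministic steps. The last step of $S_\beta$ excludes the whole base of the cone, while that of $S_\alpha$ just misses its rim. At the end, we realize this law as the projection of the uniform law on a convex body.

Take $k=1$. By the hypothesis, we can fix $h$ with $2\beta/\sqrt3<h<1+\sqrt2\,\alpha$. For $\sigma\in\{\alpha,\beta\}$, put
$$R_\sigma=h/\sigma>2/\sqrt3,\qquad T_\sigma(u)=u+\min(u,h)/\sigma .$$
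Fix $\zeta\in(0,1)$ with $\gamma_0:=(h-1)/\alpha+13\zeta<\sqrt2$, and let $q=\sqrt{R_\alpha^2-1+\zeta}>1/2$. All constants below depend only on $\alpha$ and $\beta$.

**Lemma 1 (Phases).** There is $\underline u>0$ such that, for every large $L$, there are $\ell=L+O(1)$ and $u_0\in[\underline u,h/2]$ with the following property. The $T_\beta$-orbit of $u_0$ contains $\ell-R_\beta/2$, and its $T_\alpha$-orbit contains $\ell-q$.

*Proof.* For $u>0$, let $\psi_\sigma(u)=T_\sigma^i(u)-iR_\sigma$, where $i$ is any index with $T_\sigma^i(u)\ge h$. This is independent of $i$ and continuous in $u$. Taking the least such $i$ gives
$$\psi_\sigma(u)=-\frac{h\ln(1/u)}{\sigma\ln(1+1/\sigma)}+O(1)\qquad(u\to0).$$
Since $\sigma\ln(1+1/\sigma)$ is strictly increasing, $\psi_\beta-\psi_\alpha$ is unbounded. So it takes every value modulo $R_\beta$ on some interval $[\underline u,h/2]$. Let $j=\lfloor L/R_\alpha\rfloor$, and choose $u_0$ in this interval with
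$$\psi_\beta(u_0)-\psi_\alpha(u_0)\equiv jR_\alpha+q-R_\beta/2\pmod{R_\beta}.$$
Then $\ell=\psi_\alpha(u_0)+jR_\alpha+q$ has the required property. $\square$

**The cone.** Fix such a pair $(\ell,u_0)$ and integers $p\ge\ell$ and $D\ge p\ell^6$. Throughout, $\ell$ is large, and $o(1)$ refers to $\ell\to\infty$, uniformly in $p$ and $D$. Put $\delta=\ell^{-2}$ and $r=\ell^{-5}$. Define the cone and its rim by
$$K=\{x=(u,w)\in[0,\ell]\times\mathbb R^p:\|w\|\le u/\ell\},\qquad\Sigma=\{(\ell,w):\|w\|=1\},$$
and let
$$f(x)=-\min\{u,\ h,\ h-1+\operatorname{dist}(x,\Sigma)\}.$$
This function has Lipschitz constant $1$ and attains its maximum $0$ at the apex. With $\bar u=\min(u,h)$,
$$\bar u-\|w\|\le-f(x)\le\bar u. \tag{1}$$

The function $W(x)=\|w\|+\ell^{-3}(u-u_0)_+$ is convex and $2$-Lipschitz. The functions
$$a(x)=\min(u/u_0,1),\qquad b(x)=3-W(x)\in[1,3]$$
are concave. For now, proposals are drawn from the law $\mu$ on $K$ with density proportional to $a^pb^D$.

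The distribution function $F(v)=\mu(u\le v)$ is continuous and satisfies
$$F(v)\le(v/u_0)^p\quad(v\le u_0),\qquad F(\theta v)\le\theta^{2p+1}F(v)\quad(\theta\ge1). \tag{2}$$
For the first bound, the density of $u$ on $[0,u_0]$ is $u^p$ times a nondecreasing function. For the second, the map $x\mapsto x/\theta$ sends $K$ into itself, divides volume by $\theta^{p+1}$, divides $a$ by at most $\theta$, and does not decrease $b$.

Define $u^\star$ by $F(u^\star)=4^{-D}$. Let $Y=\{x\in K:u\le u^\star\}$ and $y=-u^\star$.

**Lemma 2 (Order of the Proposals).** We have $Y=\{f\ge y\}$. With probability $1-o(1)$, the following all hold.

(E1) $u(X_1)\ge u_0-\ell^{-1/2}$.

(E2) For every $x\in K$, some proposal within $2r$ of $x$ comes strictly before every proposal in $Y\cup\{W\ge W(x)+5r\}$.

(E3) One of the first $5^D$ proposals lies in $Y$.

*Proof.* (E1) follows from (2) and $p\ge\ell$. (E3) follows from $\mu(Y)=4^{-D}$.

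Let $J=\int_Ka^p$ and $Z=\int_Ka^pb^D\le3^DJ$. For $x\in K$, let $B_x$ be the set of points of $K$ within $r$ of $x$. It contains the image of $K$ under the homothety with center $x$ and ratio $t=r/(2\ell)$. By concavity, this map multiplies $a$ by at least $t$. Hence
$$Z\mu(B_x)\ge t^{2p+1}\max\{b(x)-2r,\,1\}^DJ,\qquad Z\mu\big(W\ge W(x)+3r\big)\le(b(x)-3r)^DJ .$$
In particular, $\mu(B_x)\ge t^{2p+1}3^{-D}>4^{-D}$. At the apex, this gives $u^\star<r<h-1$, so $Y=\{f\ge y\}$.

A set $E$ is hit no later than $B_x$ with probability at most $\mu(E)/\mu(B_x)$. For $E=Y\cup\{W\ge W(x)+3r\}$, this ratio is at most
$$(2\ell^6)^{2p+1}\big((3/4)^D+e^{-rD/3}\big)\le2(2\ell^6)^{2p+1}e^{-p\ell/3}.$$
The cone has an $r$-net with at most $(5\ell^6)^{p+1}$ points, and the sum of this bound over the net is $o(1)$. Replacing any $x$ by a net point within $r$ changes $W$ by at most $2r$, which gives (E2). $\square$

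Assume (E1)–(E3) from now on. Call a point *thin* if $\|w\|\le2\delta$. Applying (E2) on the axis gives the following, for each $v\in[0,\ell]$.

> $(*)$ Before $Y$ is hit, a proposal arrives within $2r$ of $(v,0)$. It and all earlier proposals are thin and have $u\le\max(v,u_0)+5\delta$.

Since both slopes are at least $1$, the best value of each sampler is the best value among the proposals so far.

**Lemma 3 (Sweep).** Let $u_0<u_1<\dots<u_I$ be the $T_\sigma$-orbit, stopped at $u_I=\ell-q$ if $\sigma=\alpha$ and at $u_I=\ell-R_\beta/2$ if $\sigma=\beta$. There is a time $t_\sigma$, before $Y$ is hit, such that:

(i) all calls of $S_\sigma$ up to $t_\sigma$ are thin and have $u\le u_I+o(1)$;

(ii) for each $i$ with $u_i\ge h$, one of these calls lies within $o(1)$ of $(u_i,0)$ and excludes a radius $R_\sigma-o(1)$ from $t_\sigma$ on;

(iii) no later call has $2h\le u\le u_I+R_\sigma/2$.

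*Proof.* Let the *front* be the largest $u$-coordinate among the calls so far. Start at the time given by $(*)$ for $v=0$. From then on, the best value lies in $[-2r,0]$. At that time, the front lies in $[u_0-\ell^{-1/2},u_0+5\delta]$, because $X_1$ is always called.

Suppose the front is $v\ge u_0-\ell^{-1/2}$, all proposals so far are thin, and $T_\sigma(v)\le\ell-2r$. By (1), every call excludes a radius at most $\bar u/\sigma$. So, at any time when the front is at most $v$, a proposal with $u\ge T_\sigma(v)$ is accepted. Also by (1), the call at the front excludes a radius at least $T_\sigma(v)-v-3\delta$. So thin proposals with $v\le u<T_\sigma(v)-7\delta$ are now rejected.

Apply $(*)$ at $T_\sigma(v)+2r$, which exceeds $u_0$. The resulting proposal has $u\ge T_\sigma(v)$, so the front exceeds $v$ once it has arrived. It is therefore still to come. Up to its arrival, all proposals are thin and have $u\le T_\sigma(v)+6\delta$. Hence the front next moves to within $7\delta$ of $T_\sigma(v)$, at a time when all proposals are still thin.

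Iterate this $I=O(\ell)$ times. The map $T_\sigma$ is $2$-Lipschitz, and it is a translation on $[h,\infty)$. Only $O(1)$ orbit points lie below $h+1$. So the $i$-th front differs from $u_i$ by $O(\ell^{-1/2}+\ell\delta)=o(1)$. Since $u_I\le\ell-1/2$, the condition $T_\sigma(v)\le\ell-2r$ holds at each step. Let $t_\sigma$ be the time of the last step. This proves (i), and (ii) follows from (1).

The first orbit point that is at least $h$ is less than $2h$. So every point of $K$ with $2h\le u\le u_I+R_\sigma/2$ is within $\sqrt{1+R_\sigma^2/4}$ of some $(u_i,0)$ with $u_i\ge h$. This distance is less than $R_\sigma$ because $R_\sigma>2/\sqrt3$. Thus (ii) implies (iii). $\square$

**Lemma 4 (The Smaller Slope Is Slow).** We have $N_{S_\alpha}(f,y)\ge e^{c_1p}$, where $c_1=(1-\gamma_0^2/2)^2/2$.

*Proof.* By (E2), each point of $\Sigma$ has a proposal within $2r$ before $Y$ is hit. That proposal is called or excluded. So the closed exclusion balls of the calls made before $Y$ is hit, enlarged by $2r$, cover $\Sigma$.

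All exclusion radii are at most $R_\alpha$. Calls with $u\le2h$ are too far from $\Sigma$ to contribute. So are the calls up to $t_\alpha$, whose distance to $\Sigma$ is at least $\sqrt{q^2+1}-o(1)=\sqrt{R_\alpha^2+\zeta}-o(1)$.

By Lemma 3, any other call has $0\le u-u_I\le q$ and
$$(u-u_I)^2+\|w\|^2\ge R_\alpha^2-\zeta=q^2+1-2\zeta .$$
Hence $1-\|w\|\le2\zeta$ and $\ell-u\le2\zeta/q\le4\zeta$. The call is therefore within $6\zeta$ of some $z\in\Sigma$, and it excludes a radius at most $(h-1)/\alpha+6\zeta$. Its enlarged ball lies within distance $\gamma_0$ of $z$. By Proposition 1(b), this ball covers a fraction at most $e^{-c_1p}$ of $\Sigma$. $\square$

**Lemma 5 (The Larger Slope Is Fast).** Outside a further event of probability at most $0.005$, we have $N_{S_\beta}(f,y)\le c_2De^{c_2p/\ell}$ for a constant $c_2$.

*Proof.* Let $\kappa=20\beta/\ell$. Call $X_t$ a *near-record* if $t=1$ or $u(X_t)\le(1+\kappa)\min_{i<t}u(X_i)$. Since $\mathbb EF(\min_{i<t}u(X_i))=1/t$, the bound (2) shows that this has unconditional probability at most $(1+\kappa)^{2p+1}/t$. By Markov's inequality, with probability at least $0.995$ the first $5^D$ proposals contain $O(De^{60\beta p/\ell})$ near-records. By (E3), it remains to count the other calls made before $Y$ is hit.

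By Lemma 3, every call of $S_\beta$ is thin or has $u<2h$. In both cases, $\|w\|\le2\bar u/\ell$.

Consider a call $(u,w)$ that is not a near-record. The best value at that time is at least $-\bar u/(1+\kappa)$. For $u\le h$, this follows from the definition and (1). For $u>h$, it follows from $u(X_1)\le h/2+5\delta$. By (1), the call excludes from then on a radius at least
$$\frac{\bar u}\beta\Big(1-\frac2\ell-\frac1{1+\kappa}\Big)\ge\frac{8\bar u}\ell .$$
A later call $(u',w')$ with $|u'-u|\le\bar u/\ell$ would lie within $7\bar u/\ell$ of it, which is impossible.

So any two of the calls being counted satisfy $|u-u'|>\min(u,u',h)/\ell$. Their $u$-coordinates lie in $[u^\star,\ell]$, and $u^\star\ge u_04^{-D/p}$ by (2). Their number is thus
$$O\big(\ell\ln(h/u^\star)+\ell^2\big)=O(\ell D/p+\ell^2)=O(D).\qquad\square$$

**Uniform proposals.** For large $\ell$, the bounds of Lemmas 4 and 5 hold together with probability at least $0.99$. We now use the standard lifting of a power of a concave function to a convex body (see Artstein-Avidan et al., 2004). For $\omega>0$, let
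$$\mathcal X_\omega=\{(x,z,z')\in K\times\mathbb R^p\times\mathbb R^D:\ \|z\|\le\omega a(x),\ \|z'\|\le\omega b(x)\}.$$
This is a convex body of dimension $d=2p+1+D$. Extend $f$ so that it depends only on $x$. Its Lipschitz constant is still exactly $1$.

Uniform proposals on $\mathcal X_\omega$ can be written as $(X_t,\omega a(X_t)V_t,\omega b(X_t)V'_t)$. Here $X_t\sim\mu$, and $V_t,V'_t$ are independent and uniform on the unit balls. As $\omega\downarrow0$, the distances between proposals decrease to the distances between the $X_t$. Similarly, ECP tests the $t$-th proposal with a slope in $[\varepsilon_1,\varepsilon_1\tau^{2t}]$, which tends to $\varepsilon_1$ from above as $\tau\downarrow1$.

Given the same earlier calls, an accepted proposal stays accepted when distances or slopes increase. A rejection is a strict inequality, so it survives a small enough increase. Almost surely, only finitely many proposals precede the hit of $Y$. By induction over them, all decisions agree with those on $K$ once $\omega$ and $\tau-1$ are below a positive random threshold. For small enough deterministic $\omega$ and $\tau-1$, this has probability at least $0.99$. Both bounds then hold on $\mathcal X_\omega$, for the samplers and for ECP, with probability at least $0.98$.

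**Choice of parameters.** For (a), take $\ell=(d/4)^{1/7}+O(1)$ from Lemma 1, $p=\lceil\ell\rceil$ and $D=d-2p-1$. For large $d$, we have $D\ge p\ell^6$. The two bounds become $O(d)$ and $\exp(\Omega(d^{1/7}))$.

For (b), fix a large $\ell$ from Lemma 1 with $c_2/\ell\le c_1/(4Q)$. Take $p=\lfloor d/(2\ell^6)\rfloor$ and $D=d-2p-1$, which are admissible for large $d$. With $c'=c_1/(4Q\ell^6)$ and $d$ large,
$$N_{S_\beta}(f,y)\le c_2d\,e^{c_1p/(4Q)}\le e^{c'd},\qquad N_{S_\alpha}(f,y)\ge e^{c_1p}\ge e^{Qc'd}.\qquad\square$$
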